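# Bounded Powers of Kernels under Changes of Measure: The Exact Trade-off between Eigenvalues and Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract** The powers $[H]_\nu^\alpha$, $0<\alpha<1$, of a reproducing kernel Hilbert space $H$ interpolate between $L_2(\nu)$ and $H$. For a probability measure $\nu$, Steinwart and Scovel showed that an embedding $[H]^\alpha_\nu\hookrightarrow L_\infty(\nu)$ forces the eigenvalues $\mu_i$ of the integral operator to be $\alpha$-summable. We determine how far this result can be improved, and in which sense it can be reversed, when a bounded kernel is fixed and the measure varies. In every class of equivalent probability measures, the infimum of the squared embedding norms equals the supremum of the sums $\sum_i\mu_i^\alpha$. Suppose that $0<p\le\alpha$ and that the class contains a measure with $p$-summable eigenvalues. Then it contains one that also has the embedding if and only if all its members have $\beta$-summable eigenvalues, where $1/\beta=1+(1-\alpha)/p$. For every bounded continuous kernel of infinite rank on a separable metric space, we further show that the pairs (eigenvalue index, embedding index) of the strictly positive probability measures fill a possibly degenerate triangle, which is determined by a single number. Finally, for a fixed measure, $\alpha$-summability yields the embedding once a set of arbitrarily small measure is removed, and we find the best constant in this statement.

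**Keywords** Reproducing kernel Hilbert spaces · Powers of kernels · Eigenvalues · Embedding index · Optimal design

**Mathematics Subject Classification** 46E22 · 47B10 · 47G10 · 46B70 · 62K05

## 1 Introduction

A reproducing kernel Hilbert space (RKHS) does not depend on a measure, but most assumptions made about it in statistical learning theory do. The two most common ones are a decay condition on the eigenvalues of the integral operator and an embedding of a power of the space into $L_\infty$. In this work, we ask which combinations of these two properties a given kernel can have.

To be more precise, let $k$ be a bounded measurable kernel on $X$ with separable RKHS $H$, and let $\nu$ be a finite measure on $X$. We denote the nonzero eigenvalues of the integral operator of $k$ on $L_2(\nu)$ by $\mu_1\ge\mu_2\ge\cdots$. By [16, Lemma 2.12], there are corresponding eigenfunctions $e_i\in H$ that are orthonormal in $L_2(\nu)$. For $0<\alpha<1$, the power $[H]_\nu^\alpha$ is the Hilbert space of $\nu$-equivalence classes with orthonormal basis (ONB) $(\mu_i^{\alpha/2}e_i)$. It equals the real interpolation space $[L_2(\nu),[H]_\sim]_{\alpha,2}$, where $[H]_\sim$ is the image of $H$ in $L_2(\nu)$, see [16, Theorem 4.6]. The two properties are measured by

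$$
F_p(\nu):=\sum_i\mu_i^p,\qquad E_\alpha(\nu):=\Big\|\sum_i\mu_i^\alpha e_i^2\Big\|_{L_\infty(\nu)}.
$$

Indeed, $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$ holds exactly when $E_\alpha(\nu)<\infty$, see [16, Theorem 5.3], and $E_\alpha(\nu)$ is then the squared norm of this embedding, see [5, Theorem 9]. We call

$$
p_\nu:=\inf\{p\in(0,1]:F_p(\nu)<\infty\},\qquad \alpha_\nu:=\inf\{\alpha\in(0,1]:E_\alpha(\nu)<\infty\}
$$

the *eigenvalue index* and the *embedding index* of $\nu$. For a probability measure, integration gives

$$
F_\alpha(\nu)\le E_\alpha(\nu),\qquad\text{and hence}\qquad p_\nu\le\alpha_\nu. \tag{1}
$$

This is the summability assertion of [16, Theorem 5.3]. The gap between the two indices matters in applications. For example, the optimal learning rates of [18] are established for target functions whose order in the scale of powers exceeds $\alpha_\nu-p_\nu$.

Let us summarize what is known about this gap. It vanishes for uniformly bounded eigenfunctions. For uniform measures, it also vanishes for Sobolev spaces on smooth domains, for periodic translation-invariant kernels, and for dot-product kernels on spheres with polynomial eigenvalue decay, see [5, 18]. On the other hand, an example of Zhou [19], discussed in [16, Sect. 5], shows that $F_\alpha(\nu)<\infty$ does not imply $E_\alpha(\nu)<\infty$. Embeddings of the other real interpolation spaces are characterized in [1]. All these results concern a fixed measure.

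Varying the measure is the subject of optimal design. For finite-dimensional $H$, the Kiefer–Wolfowitz theorem [9] and its extensions [8, 13] relate a spectral functional to a supremum over $X$. For an RKHS and a fixed regularization parameter, a result of this type can be found in [2]. Recently, worst-case eigenvalues, worst-case effective dimensions, and $D$-optimal designs have been related to uniform approximation in [17], [7], and [12], respectively. To the best of our knowledge, however, the possible pairs $(p_\nu,\alpha_\nu)$ of a general kernel have not been determined.

To describe our results, let $\mathcal M$ be a class of equivalent probability measures, so that $L_\infty(\nu)$ is the same space for all $\nu\in\mathcal M$. We assume that $[H]_\sim\neq\{0\}$ and write

$$
M_\beta:=\sup_{\nu\in\mathcal M}F_\beta(\nu),\qquad p^*:=\sup_{\nu\in\mathcal M}p_\nu .
$$

- For $0<\beta<1$, we have $\inf_{\nu\in\mathcal M}E_\beta(\nu)=M_\beta$. In particular, *some* measure of the class has the embedding of order $\beta$ if and only if *all* of them have $\beta$-summable eigenvalues.
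- Let $0<p\le\alpha<1$, and define $\beta$ by
$$
\frac1\beta=1+\frac{1-\alpha}{p}. \tag{2}
$$
Then $E_\alpha(\nu)F_p(\nu)^{(1-\alpha)/p}\ge M_\beta^{1/\beta}$ for all $\nu\in\mathcal M$. If $F_p$ is finite somewhere on $\mathcal M$, this lower bound is attained up to a factor that only depends on $p$ and $\alpha$.
- If $p^*>0$, the second inequality in (1) improves to
$$
\alpha_\nu\ge 1-p_\nu\Big(\frac1{p^*}-1\Big),\qquad \nu\in\mathcal M. \tag{3}
$$
For $p^*<1$, the right-hand side *decreases* in $p_\nu$. For a fixed kernel, faster eigenvalue decay is therefore an obstruction to the embedding. Moreover, equality occurs for every value that $p_\nu$ takes.
- Let $k$ be continuous on a separable metric space and $\dim H=\infty$. Then the pairs $(p_\nu,\alpha_\nu)$ of all strictly positive probability measures form the closed triangle $\Delta(p^*)$ with vertices $(0,1)$, $(p^*,1)$, and $(p^*,p^*)$.
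- If $0<\beta<1$ and $F_\beta(\nu)<\infty$, then removing a suitable set of measure at most $\varepsilon$ produces a measure with $E_\beta\le F_\beta(\nu)/(\beta\varepsilon)$. The factor $1/(\beta\varepsilon)$ cannot be improved.

The lower bounds come from a short factorization argument. Most of the work goes into constructing, for an arbitrary kernel, measures that attain them.

In Sect. 2, we study $F_\beta$ and $E_\beta$ as functions of the measure. Section 3 contains the lower bound and its optimality, and Sect. 4 describes the range of the two indices. In Sect. 5, we remove small sets and give an application to Gaussian processes. The proofs are collected in Sect. 6, and the standard facts they use are stated in an appendix.

## 2 Powers of Kernels as Functions of the Measure

In this section, we express the quantities above without reference to eigenfunctions, which makes it possible to compare different measures. The following assumption is in force throughout.

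**Assumption K** *$X$ is a measurable space, $k$ is a bounded measurable kernel on $X$ with separable RKHS $H$, and $\nu_0$ is a probability measure on $X$ such that not all $f\in H$ vanish $\nu_0$-almost everywhere. Moreover, $\mathcal M$ is the set of probability measures that have the same zero sets as $\nu_0$.*

For statements about $\mathcal M$, separability is no restriction. By [16, Theorem 3.3 and Corollary 3.4], the orthogonal complement of the $\nu_0$-almost everywhere vanishing functions is a separable RKHS, and it has the same integral operators for all $\nu\in\mathcal M$.

We write $\Phi(x):=k(\cdot,x)$ and $\kappa:=\sup_xk(x,x)$. For a finite measure $\nu$, let $C_\nu$ be the positive nuclear operator on $H$ given by

$$
\langle C_\nu f,f\rangle_H=\int_Xf^2\,d\nu .
$$

Its nonzero eigenvalues are the $\mu_i$, with orthonormal eigenvectors $\sqrt{\mu_i}e_i$, and $\|C_\nu\|\le\kappa\,\nu(X)$. For $\lambda>0$, we consider the ridge leverage function and the regularized log-determinant,

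$$
\tau_\lambda(\nu,x):=\big\langle (C_\nu+\lambda)^{-1}\Phi(x),\Phi(x)\big\rangle_H,\qquad D_\lambda(\nu):=\sum_i\log(1+\mu_i/\lambda).
$$

Both decrease in $\lambda$, and $\tau_\lambda(\nu,x)\le k(x,x)/\lambda$. Finally, for $0<\beta<1$, we put $c_\beta:=\sin(\pi\beta)/\pi$ and

$$
G_\beta(\nu,x):=c_\beta\int_0^\infty\tau_\lambda(\nu,x)\lambda^{\beta-1}\,d\lambda\in[0,\infty].
$$

**Lemma 2.1** (Integral representations) *Let $\nu$ and $\nu'$ be finite measures and $0<\beta<1$.*

(i) *If $k(x,x)=\sum_i\mu_ie_i^2(x)$, then $G_\beta(\nu,x)=\sum_i\mu_i^\beta e_i^2(x)$. Otherwise, $G_\beta(\nu,x)=\infty$. The first case occurs $\nu$-almost everywhere, and thus $E_\beta(\nu)=\|G_\beta(\nu,\cdot)\|_{L_\infty(\nu)}$.*

(ii) *We have $F_\beta(\nu)=\beta c_\beta\int_0^\infty D_\lambda(\nu)\lambda^{\beta-1}\,d\lambda$.*

(iii) *Let $t>0$ and $C_{\nu'}\ge tC_\nu$, which holds, for example, if $\nu'\ge t\nu$. Then*
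$$
\tau_{t\lambda}(\nu',x)\le t^{-1}\tau_{\lambda}(\nu,x),\qquad G_\beta(\nu',x)\le t^{\beta-1}G_\beta(\nu,x),\qquad F_\beta(\nu')\ge t^\beta F_\beta(\nu),
$$
*with equality if $\nu'=t\nu$.*

In particular, multiplying $\nu$ by a positive constant changes neither of the two indices nor the product $E_\alpha(\nu)F_p(\nu)^{(1-\alpha)/p}$. We may therefore construct finite measures and normalize them at the end. The next lemma recalls well-known properties of the log-determinant.

**Lemma 2.2** (Perturbing the measure) *For finite measures $\nu,\nu',\rho$, for $x\in X$, and for $\lambda,w>0$, we have*

$$
D_\lambda(\nu')\le D_\lambda(\nu)+\int_X\tau_\lambda(\nu,\cdot)\,d(\nu'-\nu), \tag{4}
$$

$$
\lim_{t\searrow0}\frac{D_\lambda(\nu+t\rho)-D_\lambda(\nu)}{t}=\int_X\tau_\lambda(\nu,\cdot)\,d\rho, \tag{5}
$$

$$
D_\lambda(\nu+w\delta_x)=D_\lambda(\nu)+\log\big(1+w\tau_\lambda(\nu,x)\big). \tag{6}
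$$

## 3 A Lower Bound for Embedding Norms and Its Optimality

Inequality (1) compares the embedding for $\nu$ with the eigenvalues for $\nu$. Our first result compares it with the eigenvalues for every other measure.

**Theorem 3.1** (Lower bound) *Let $0<\alpha<1$ and $p>0$, and let $\beta$ be given by* (2). *If $\nu\in\mathcal M$ satisfies $F_p(\nu)<\infty$, then, for every probability measure $\rho$ on $X$,*

$$
F_\beta(\rho)^{1/\beta}\le F_p(\nu)^{(1-\alpha)/p}\int_XG_\alpha(\nu,\cdot)\,d\rho .
$$

*Consequently, $M_\beta^{1/\beta}\le E_\alpha(\nu)F_p(\nu)^{(1-\alpha)/p}$ for all $\nu\in\mathcal M$.*

For $p=\alpha$, we have $\beta=\alpha$, and in this case the bound is exact.

**Theorem 3.2** (Minimax identity) *For $0<\beta<1$, we have*

$$
\inf_{\nu\in\mathcal M}E_\beta(\nu)=\sup_{\nu\in\mathcal M}F_\beta(\nu).
$$

*This value is finite if and only if $F_\beta(\nu)<\infty$ for all $\nu\in\mathcal M$.*

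In finite dimensions, this is the equivalence theorem of optimal design for matrix means [8, 13], and we use its first-order argument. Since no compactness is available, Ekeland's principle takes the place of a maximizer. Mixing regularized designs as in [2] over different regularization parameters would also produce embeddings, but this simple approach loses in the exponent. The following example shows that the absence of such a loss depends on the interpolation spaces that are used.

*Example 3.3* (No weak-type version) Let $X=\mathbb N$, $s>0$, and $k(i,j)=i^{-s}\mathbf 1_{\{i=j\}}$. A probability measure with weights $w_i>0$ has the eigenvalues $w_ii^{-s}$. Fewer than $n$ weights exceed $1/n$, so that $\mu_{2n}\le n^{-1/\beta}$ for $\beta:=1/(1+s)$, uniformly in the measure. Now consider the inequality

$$
\|f\|_{L_\infty(\nu)}\le c\,\|f\|_H^\beta\|f\|_{L_2(\nu)}^{1-\beta},\qquad f\in H,
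$$

which corresponds to the smaller space $[L_2(\nu),[H]_\sim]_{\beta,1}$, see [16, Sect. 5]. For $f=\mathbf 1_{\{i\}}$, it gives $w_i\ge c'/i$ with $c'>0$. Hence none of these measures satisfies it.

For $p<\alpha$, the measures of Theorem 3.2 need not have $p$-summable eigenvalues. Our main result shows that they can be thinned out so that the lower bound is attained again, with no loss in the exponents.

**Theorem 3.4** (Optimality for every kernel) *Let $0<p\le\alpha<1$, let $\beta$ be given by* (2), *and assume that $F_p(\nu_0)<\infty$. Then*

$$
M_\beta^{1/\beta}\le\inf_{\nu\in\mathcal M}E_\alpha(\nu)F_p(\nu)^{(1-\alpha)/p}\le c\,M_\beta^{1/\beta},
$$

*where $c$ only depends on $p$ and $\alpha$. In particular, the following statements are equivalent*:

(i) *Some $\nu\in\mathcal M$ has $p$-summable eigenvalues and satisfies $[H]_\nu^\alpha\hookrightarrow L_\infty(\nu)$.*

(ii) *Every $\nu\in\mathcal M$ has $\beta$-summable eigenvalues.*

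Any member of $\mathcal M$ can serve as $\nu_0$, so the assumption on $\nu_0$ only excludes classes in which (i) is trivially false. Moreover, if $\nu$ is as in (i), then so is $(1-t)\nu_0+t\nu$ for every $t\in(0,1]$. The required change of $\nu_0$ can thus be made arbitrarily small in total variation.

## 4 The Range of the Two Indices

We now determine which pairs $(p_\nu,\alpha_\nu)$ occur. We begin with the lower boundary of this set, which has the same form for all classes $\mathcal M$.

**Theorem 4.1** (Smallest embedding index for a given eigenvalue index)

(i) *Every $\nu\in\mathcal M$ satisfies $p_\nu\le p^*\le\alpha_\nu$. The measures with $p_\nu=\alpha_\nu=p^*$ are dense in $\mathcal M$ with respect to total variation.*

(ii) *If $p^*>0$, then every $\nu\in\mathcal M$ satisfies* (3).

(iii) *If $0<p^*<1$ and $p_{\nu_0}\le p\le p^*$, then there is a $\nu\in\mathcal M$ with $p_\nu=p$ for which* (3) *is an equality.*

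If $p^*=1$, then (3) is an equality for all $\nu\in\mathcal M$ by (i). Part (i) also clarifies the condition $\alpha_\nu=p_\nu$ of [18]. It can be achieved for every bounded kernel, but only by measures with the largest eigenvalue index in their class. The same restriction applies to uniformly bounded eigenfunctions, as the case $\gamma=0$ of the next result shows.

**Corollary 4.2** (Growth of eigenfunctions) *Let $p^*>0$, $\nu\in\mathcal M$, and $\gamma\ge0$. If $\|e_i\|^2_{L_\infty(\nu)}\le c\,i^\gamma$ for some $c$ and all $i$, then $p_\nu>0$ and $\gamma\ge 1/p_\nu-1/p^*$.*

For discrete measures, all pairs above the lower boundary occur as well.

**Theorem 4.3** (The triangle) *Assume that $\nu_0=\sum_{i\ge1}w_i\delta_{x_i}$ with $w_i>0$ and that $[H]_\sim$ is infinite-dimensional. Then*

$$
\{(p_\nu,\alpha_\nu):\nu\in\mathcal M\}=\Delta(p^*).
$$

*Example 4.4* (Discreteness cannot be dropped) Let $\nu_0$ be the uniform distribution on $X=\{-1,1\}^{\mathbb N}$ and $k(x,y)=\sum_ii^{-2}x_iy_i$. Then $\mu_i=i^{-2}$ and $e_i(x)=x_i$, so both indices of $\nu_0$ equal $1/2$. By the Paley–Zygmund inequality, every $f\in H$ satisfies $|f|\ge\|f\|_{L_2(\nu_0)}/2$ on a set of $\nu_0$-measure at least $3/16$. For a fixed $\nu\in\mathcal M$, the $\nu$-measures of such sets are bounded away from zero. Hence $C_\nu\ge tC_{\nu_0}$ for some $t>0$. Lemma 2.1 and (1) now give $p_\nu=\alpha_\nu=1/2$ for all $\nu\in\mathcal M$.

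For continuous kernels, the natural family of measures consists of the strictly positive ones, that is, those that charge every nonempty open set. Here, the class no longer matters.

**Corollary 4.5** (Continuous kernels) *Let $k$ be a bounded continuous kernel on a separable metric space, and let $\dim H=\infty$. If $\nu_0$ is strictly positive and $0<\beta<1$, then $M_\beta$ is the supremum of $F_\beta$ over all Borel probability measures. In particular, $p^*$ is the same for all strictly positive $\nu_0$. The pairs $(p_\nu,\alpha_\nu)$ of the strictly positive Borel probability measures form exactly the set $\Delta(p^*)$.*

For example, let $H$ be the Sobolev space of order $s>d/2$ on the closed unit ball of $\mathbb R^d$. For the uniform distribution, both indices equal $d/(2s)$, see [18, Sect. 4.2], and therefore $p^*=d/(2s)$. Thus, a pair $(p,\alpha)$ belongs to a strictly positive probability measure if and only if

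$$
0\le p\le\frac d{2s}\qquad\text{and}\qquad 1-p\Big(\frac{2s}d-1\Big)\le\alpha\le1 .
$$

The RKHS of a Gaussian kernel on the ball is contained in all these spaces, so it has $p^*=0$. Its eigenvalues decay faster than any polynomial for every probability measure, and yet every embedding index in $[0,1]$ occurs.

## 5 Removing Small Sets and an Application to Gaussian Processes

So far, we were not allowed to create new zero sets. If we may create small ones, the obstruction (3) disappears, and the summability for the given measure alone yields an embedding. We write $\nu_A:=\nu(\,\cdot\cap A)$.

**Theorem 5.1** (A Lusin-type converse) *Let $0<\beta<1$, $0<\varepsilon<1$, and $\nu\in\mathcal M$ with $F_\beta(\nu)<\infty$. Then there is a measurable $A\subset X$ with $\nu(X\setminus A)\le\varepsilon$ and*

$$
E_\beta(\nu_A)\le\frac{F_\beta(\nu)}{\beta\varepsilon}.
$$

*For no choice of $\beta$ and $\varepsilon$ can $1/(\beta\varepsilon)$ be replaced by a smaller factor that is independent of $k$ and $\nu$.*

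Note that $E_\beta(\nu_A)$ is computed from the eigenfunctions for $\nu_A$. Markov's inequality for $\sum_i\mu_i^\beta e_i^2$ is therefore not enough, since removing a set increases $G_\beta$ on the remaining points. The proof repeats the removal, as in the finite-dimensional outlier removal of Dunagan and Vempala [3].

Our last result shows that, if the measure may be chosen, powers are as good as any other bounded RKHS that contains $H$. We write $\|\cdot\|_q$ for the Schatten (quasi-)norm.

**Corollary 5.2** (Powers are optimal enclosing spaces) *In the situation of Corollary* 4.5, *let $0<q<\infty$ and $\beta:=q/(q+2)$. Then*

$$
\inf_{H_1}\ \sup_{x\in X}k_1(x,x)\cdot\|\mathrm{id}:H\to H_1\|_q^2=M_\beta^{1/\beta},
$$

*where $H_1$ runs over all RKHSs that contain $H$ and have a bounded kernel $k_1$. If this value is finite, it suffices to consider the powers $H^\beta_\nu$ of* [16, Definition 4.1] *for strictly positive $\nu$.*

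A centered Gaussian process with covariance $k$ has a version with paths in an RKHS $H_1$ if and only if $H\subset H_1$ with Hilbert–Schmidt inclusion, see [10, 15]. Obstructions to the existence of a bounded $H_1$, as well as positive results for many classical processes, were obtained in [15]. For the kernels of Corollary 4.5, the case $q=2$ gives a purely spectral criterion. A bounded $H_1$ exists if and only if $\sum_i\sqrt{\mu_i}<\infty$ for every Borel probability measure, and in this case one can take $H_1=H_\nu^{1/2}$ for a suitable $\nu$.

## 6 Proofs

Each of the following subsections belongs to one of Sects. 2 to 5. The facts (A1) to (A4) are stated in the appendix.

### 6.1 Proofs Related to Powers as Functions of the Measure

*Proof of Lemma 2.1* The coefficient of $\Phi(x)$ with respect to $\sqrt{\mu_i}e_i$ is $\sqrt{\mu_i}e_i(x)$, and the remaining component of $\Phi(x)$ lies in $\ker C_\nu$. Hence

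$$
\tau_\lambda(\nu,x)=\sum_i\frac{\mu_ie_i^2(x)}{\mu_i+\lambda}+\frac1\lambda\Big(k(x,x)-\sum_i\mu_ie_i^2(x)\Big).
$$

The last bracket vanishes $\nu$-almost everywhere by [16, Corollary 3.2]. Now (i) and (ii) follow from

$$
\mu^\beta=c_\beta\int_0^\infty\frac{\mu}{\mu+\lambda}\lambda^{\beta-1}d\lambda=\beta c_\beta\int_0^\infty\log\Big(1+\frac\mu\lambda\Big)\lambda^{\beta-1}d\lambda,\qquad\mu>0 .
$$

In (iii), we have $(C_{\nu'}+t\lambda)^{-1}\le t^{-1}(C_\nu+\lambda)^{-1}$, which gives the first inequality. The second follows by integration, and the third by the min-max principle. □

*Proof of Lemma 2.2* The operator $B:=(C_\nu+\lambda)^{-1/2}(C_{\nu'}-C_\nu)(C_\nu+\lambda)^{-1/2}$ is self-adjoint and nuclear, and $1+B$ is positive and invertible. The multiplicativity of Fredholm determinants and the definition of $\tau_\lambda$ give

$$
D_\lambda(\nu')-D_\lambda(\nu)=\log\det(1+B),\qquad \operatorname{tr}B=\int_X\tau_\lambda(\nu,\cdot)\,d(\nu'-\nu).
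$$

Thus, (4) follows from $\log(1+b)\le b$. For $\nu'=\nu+t\rho$, the operator $B$ is positive and linear in $t$, which gives (5). For $\nu'=\nu+w\delta_x$, it has rank at most one, which gives (6). □

### 6.2 Proofs Related to the Lower Bound and Its Optimality

*Proof of Theorem 3.1* We may assume that the integral is finite. Let $\mu_i$ and $e_i$ belong to $\nu$. By Lemma 2.1, $\Phi(x)$ lies in the closed span of the $e_i$ for $\rho$-almost all $x$. Hence every $f\in H$ that is orthogonal to all $e_i$ vanishes $\rho$-almost everywhere. We define $U:H\to\ell_2$ and $V:\ell_2\to L_2(\rho)$ by

$$
Uf:=\big(\mu_i^{(1-\alpha)/2}\langle f,\sqrt{\mu_i}e_i\rangle_H\big)_i,\qquad Va:=\sum_ia_i\mu_i^{\alpha/2}e_i .
$$

For $q:=2p/(1-\alpha)$, we have $\|U\|_q^2=F_p(\nu)^{(1-\alpha)/p}$ and $\|V\|_2^2=\int G_\alpha(\nu,\cdot)\,d\rho$. Moreover, $VU$ is the canonical map $H\to L_2(\rho)$, since the two maps agree on the $e_i$ and on their orthogonal complement. Therefore $\|VU\|_{2\beta}^2=F_\beta(\rho)^{1/\beta}$. Since $1/(2\beta)=1/2+1/q$, the first assertion follows from (A2). For $\rho\in\mathcal M$, the integral is at most $E_\alpha(\nu)$, which gives the second. □

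*Proof of Theorem 3.2* Theorem 3.1 with $p=\alpha=\beta$, combined with (1), gives $M_\beta\le E_\beta(\nu)$ for all $\nu\in\mathcal M$. If $M_\beta=\infty$, we choose $\nu_n\in\mathcal M$ with $F_\beta(\nu_n)\ge4^n$. Then $F_\beta(\sum_{n\ge1}2^{-n}\nu_n)=\infty$ by Lemma 2.1, which proves the last assertion.

It remains to show that $\inf E_\beta\le M_\beta$ if $M_\beta<\infty$. Let $\mathcal P$ be the set of probability measures that are absolutely continuous with respect to $\nu_0$. It is complete in the total variation norm. For $\rho\in\mathcal P$ and $0<t<1$, we have $(1-t)\rho+t\nu_0\in\mathcal M$. Hence $(1-t)^\beta F_\beta(\rho)\le M_\beta$, and so $F_\beta\le M_\beta$ on $\mathcal P$. From $\rho\le\rho'+|\rho-\rho'|$ and (A1), we further get

$$
|F_\beta(\rho)-F_\beta(\rho')|\le M_\beta\|\rho-\rho'\|^\beta,\qquad\rho,\rho'\in\mathcal P .
$$

Given $\varepsilon>0$, (A3) thus provides a $\nu\in\mathcal P$ with $F_\beta(\nu')\le F_\beta(\nu)+\varepsilon\|\nu'-\nu\|$ for all $\nu'\in\mathcal P$. For $\rho\in\mathcal P$ and $t>0$, the choice $\nu'=(\nu+t\rho)/(1+t)$ gives

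$$
F_\beta(\nu+t\rho)\le(1+t)^\beta\big(F_\beta(\nu)+2\varepsilon t\big).
$$

The difference quotients in (5) are nonnegative. Lemma 2.1(ii) and Fatou's lemma therefore yield

$$
\beta\int_XG_\beta(\nu,\cdot)\,d\rho\le\liminf_{t\searrow0}\frac{F_\beta(\nu+t\rho)-F_\beta(\nu)}t\le\beta M_\beta+2\varepsilon .
$$

Since $\rho\in\mathcal P$ is arbitrary, $G_\beta(\nu,\cdot)\le M_\beta+2\varepsilon/\beta$ holds $\nu_0$-almost everywhere. For $0<t<1$, the measure $(1-t)\nu+t\nu_0\in\mathcal M$ consequently satisfies $E_\beta\le(1-t)^{\beta-1}(M_\beta+2\varepsilon/\beta)$. Now let $t$ and $\varepsilon$ tend to zero. □

For Theorem 3.4, we first build a discrete measure and then move it into the class $\mathcal M$. The second task is handled by the next lemma. Let $S$ be the set of those $x$ for which $\nu_0(\{y:\|\Phi(y)-\Phi(x)\|_H\le r\})>0$ for all $r>0$. Since $H$ is separable, $\Phi$ is measurable and $\nu_0(S)=1$.

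**Lemma 6.1** *Let $0<q<1$ with $F_q(\nu_0)<\infty$, and let $x\in S$ and $\delta>0$. Then there is a probability measure $\rho$ with bounded $\nu_0$-density such that the positive operator $R$ on $H$ given by*

$$
\langle Rf,f\rangle_H=\int_X\big(f(y)-f(x)\big)^2d\rho(y)
$$

*satisfies $\operatorname{tr}R^q\le\delta$.*

*Proof* Choose $r>0$ with $r^{2q}\le\delta/2$, and let $\omega$ be the normalized restriction of $\nu_0$ to $Y:=\{y:\|\Phi(y)-\Phi(x)\|_H\le r\}$. Then $F_q(\omega)<\infty$. Given $\eta>0$, we partition $Y$ into countably many measurable sets whose images under $\Phi$ have diameter at most $\eta$. For each such set $B$ with $\omega(B)>0$, let $\rho_B$ be the normalized restriction of $\omega$ to $B$. Let $m_B$ and $R_B$ be the mean and the centered covariance operator of $\Phi$ under $\rho_B$.

The operator $\bar R:=\sum_B\omega(B)R_B$ satisfies $\bar R\le C_\omega$ and $\|\bar R\|\le\eta^2$. By the concavity in (A1), we obtain

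$$
\sum_B\omega(B)\operatorname{tr}R_B^q\le\operatorname{tr}\bar R^q\le\sum_i\min\{\mu_i(\omega),\eta^2\}^q,
$$

where the $\mu_i(\omega)$ are the eigenvalues of $C_\omega$. By dominated convergence, the right-hand side is at most $\delta/2$ for small $\eta$. Hence $\operatorname{tr}R_B^q\le\delta/2$ for some $B$. For $\rho:=\rho_B$, we have

$$
R=R_B+\big(m_B-\Phi(x)\big)\otimes\big(m_B-\Phi(x)\big),
$$

and (A1) gives $\operatorname{tr}R^q\le\delta/2+r^{2q}\le\delta$. □

The following proposition contains the main construction. It uses the standard device of counting greedily chosen points by a log-determinant, see, e.g., [14]. The weights of these points depend on both the point and the scale, and this is what avoids a loss in the exponents.

**Proposition 6.2** *Let $0<p<\alpha<1$, let $\beta$ be given by* (2), *and assume that $M_\beta=1$ and $p_{\nu_0}\le p$. Then there is a finite measure $\nu$, equivalent to $\nu_0$, with $E_\alpha(\nu)\le c$ and $p_\nu\le p$. If $F_p(\nu_0)<\infty$, we can also achieve $F_p(\nu)\le c$. Here, $c$ only depends on $p$ and $\alpha$.*

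*Proof* In this proof, $c$ denotes constants that only depend on $p$ and $\alpha$. We have $\beta=p/(1+p-\alpha)\in(p,1)$, and $\theta:=\beta/p-1>0$ satisfies

$$
(1+\theta)p=\beta,\qquad(1+\theta)\alpha-\theta=\beta. \tag{7}
$$

For $j\ge0$, we put $\lambda_j:=2^{-j}$ and $\Lambda_j:=2^{-j(1+\theta)}$.

*Step 1: The weights.* By Theorem 3.2, there is a $\nu_*\in\mathcal M$ with $E_\beta(\nu_*)\le2$. The set $X_0:=\{x\in S:G_\beta(\nu_*,x)\le2\}$ has full measure. Since $F_\beta(\nu_*)\le1$, the eigenvalues for $\nu_*$ are at most one, and Lemma 2.1(i) gives $k(x,x)\le2$ on $X_0$.

We abbreviate $\tau_j:=\tau_{\lambda_j}(\nu_*,\cdot)$ and $D_j:=D_{\lambda_j}(\nu_*)>0$. Restricting the integrals for $G_\beta$ and $F_\beta$ to the intervals $[\lambda_{j+1},\lambda_j]$ and using monotonicity in $\lambda$, we find

$$
\sum_{j\ge0}2^{-j\beta}D_j\le c,\qquad\sum_{j\ge0}2^{-j\beta}\tau_j(x)\le c,\quad x\in X_0. \tag{8}
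$$

Now define

$$
u_j(x):=D_j+\sum_{l=0}^j2^{(j-l)(\beta-\theta/2)}\tau_l(x).
$$

Changing the order of summation, we deduce from (8) that

$$
\sum_{j\ge0}2^{-j\beta}u_j(x)\le c,\qquad x\in X_0. \tag{9}
$$

*Step 2: A finitely supported measure for each scale.* Fix $j$ and start with the measure $\xi:=0$. As long as there is an $x\in X_0$ with $\tau_{\lambda_j}(\xi,x)>7u_j(x)$, we choose such an $x$ and add $u_j(x)^{-1}\delta_x$ to $\xi$. By (6), each step increases $D_{\lambda_j}(\xi)$ by more than $\log8>2$. After $m$ steps, (4) and $\tau_j\le u_j$ thus give

$$
2m\le D_{\lambda_j}(\xi)\le D_{\lambda_j}(\nu_*+\xi)\le D_j+\int_X\tau_j\,d\xi\le D_j+m .
$$

The procedure therefore stops after at most $D_j$ steps. Let $\sigma_j$ be the resulting measure. The stopping rule and the definition of $u_j$ show that

$$
\operatorname{rank}C_{\sigma_j}\le D_j,\qquad\sigma_j(X)\le1,\qquad\tau_{\lambda_j}(\sigma_j,\cdot)\le7u_j\ \text{ on }X_0, \tag{10}
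$$

$$
\int_X\tau_l\,d\sigma_j\le2^{-(j-l)(\beta-\theta/2)}D_j,\qquad0\le l\le j. \tag{11}
$$

*Step 3: The eigenvalues.* We claim that the finite measure $\sigma:=\sum_{j\ge0}2^{-j\theta}\sigma_j$ satisfies $F_p(\sigma)\le c$. Let $n_l$ be the number of eigenvalues of $C_\sigma$ that exceed $\Lambda_l$. We split

$$
\sigma=\sum_{j<l}2^{-j\theta}\sigma_j+2^{-l\theta}\sigma^{(l)},\qquad\text{where}\quad\sigma^{(l)}:=\sum_{j\ge l}2^{-(j-l)\theta}\sigma_j .
$$

The operator of the first part has rank at most $\sum_{j<l}D_j$. Moreover, at most $D_{\lambda_l}(\sigma^{(l)})/\log2$ eigenvalues of $C_{\sigma^{(l)}}$ exceed $\lambda_l=2^{l\theta}\Lambda_l$. By (4) and (11),

$$
D_{\lambda_l}(\sigma^{(l)})\le D_{\lambda_l}(\nu_*+\sigma^{(l)})\le D_l+\sum_{j\ge l}2^{-(j-l)(\beta+\theta/2)}D_j .
$$

The min-max principle hence gives

$$
n_l\le\sum_{j<l}D_j+3\sum_{j\ge l}2^{-(j-l)(\beta+\theta/2)}D_j .
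$$

We multiply by $2^{-l\beta}$, sum over $l$, and obtain $\sum_l2^{-l\beta}n_l\le c\sum_j2^{-j\beta}D_j\le c$. Since $\|C_\sigma\|\le2\sigma(X)\le c$ and $\Lambda_l^p=2^{-l\beta}$ by (7), we conclude that

$$
F_p(\sigma)\le n_0\|C_\sigma\|^p+\sum_{l\ge1}n_l\Lambda_{l-1}^p\le c .
$$

*Step 4: Return to the class of $\nu_0$.* If $F_p(\nu_0)<\infty$, we put $q_j:=p$ and choose $t>0$ with $F_p(t\nu_0)\le1$. Otherwise, we choose $q_j\in(p,1)$ decreasing to $p$ and put $t:=1$. In both cases, $F_{q_j}(\nu_0)<\infty$.

We replace each of the finitely many summands $w\delta_x$ of $\sigma_j$ by $w\rho$, where $\rho$ is provided by Lemma 6.1 for $q=q_j$. Let $\tilde\sigma_j$ be the resulting measure and $R_j$ the sum of the corresponding operators $wR$. By (A1), a sufficiently small $\delta$ in that lemma ensures $\operatorname{tr}R_j^{q_j}\le2^{-j}$, and then also $\|R_j\|\le\lambda_j$. The inequality $a^2\le2b^2+2(a-b)^2$ gives

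$$
C_{\tilde\sigma_j}\le2C_{\sigma_j}+2R_j,\qquad C_{\sigma_j}\le2C_{\tilde\sigma_j}+2R_j. \tag{12}
$$

We now define

$$
\nu:=t\nu_0+\sum_{j\ge0}2^{-j\theta}\tilde\sigma_j,
$$

which is a finite measure equivalent to $\nu_0$. If $F_p(\nu_0)<\infty$, then (12) and (A1) show that

$$
F_p(\nu)\le1+2F_p(\sigma)+2\sum_{j\ge0}2^{-j}\le c .
$$

In the other case, let $q\in(p,1)$ and choose $J$ with $q_J\le q$. The summands with $j<J$ have bounded $\nu_0$-densities, and $\operatorname{tr}R_j^q\le2^{-j}$ for $j\ge J$. Hence $F_q(\nu)<\infty$ by (12) and (A1), which shows $p_\nu\le p$.

*Step 5: The embedding.* By (12), we have $C_{\sigma_j}+\lambda_j\le3(C_{\tilde\sigma_j}+\lambda_j)$. For $x\in X_0$, Lemma 2.1(iii) and (10) thus give

$$
\tau_{\Lambda_j}(\nu,x)\le2^{j\theta}\tau_{\lambda_j}(\tilde\sigma_j,x)\le21\cdot2^{j\theta}u_j(x).
$$

We use this bound for $\lambda\in[\Lambda_j,\Lambda_{j-1}]$, $j\ge1$, and the bound $\tau_\lambda(\nu,x)\le2/\lambda$ for $\lambda\ge1$. With (7) and (9), we arrive at

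$$
G_\alpha(\nu,x)\le c+c\sum_{j\ge1}\Lambda_j^\alpha\,2^{j\theta}u_j(x)=c+c\sum_{j\ge1}2^{-j\beta}u_j(x)\le c,\qquad x\in X_0 .
$$

Since $\nu(X\setminus X_0)=0$, this shows $E_\alpha(\nu)\le c$. □

*Proof of Theorem 3.4* The first inequality is contained in Theorem 3.1. For the second, we may assume that $M_\beta<\infty$. If $p=\alpha$, it follows from Theorem 3.2 with $c=1$. Now let $p<\alpha$. Replacing $k$ by $sk$ multiplies both sides by $s$, so we may assume that $M_\beta=1$. It then suffices to normalize the measure of Proposition 6.2. Finally, (i) says that the infimum is finite, and by Theorem 3.2, (ii) says that $M_\beta$ is finite. □

### 6.3 Proofs Related to the Range of the Two Indices

By Theorem 3.2, $M_\beta$ is finite for $p^*<\beta<1$ and infinite for $0<\beta<p^*$. We also note that $F_{q'}(\nu)\le\max\{1,\mu_1\}F_q(\nu)$ for $0<q\le q'\le1$. For $0<p\le1$, this gives the implication

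$$
q_n\nearrow p\ \text{ and }\ F_{q_n}(\nu)\to\infty\quad\Longrightarrow\quad p_\nu\ge p. \tag{13}
$$

*Proof of Theorem 4.1* (i) If $E_\beta(\nu)<\infty$ for some $\beta<1$, then $M_\beta<\infty$, and hence $\beta\ge p^*$. This proves the inequalities. By Theorem 3.2 and the definition of $p^*$, there is a sequence $(\nu_n)\subset\mathcal M$ with $\inf_n\alpha_{\nu_n}=p^*=\sup_np_{\nu_n}$. Let $\nu\in\mathcal M$ and $0<t\le1$. Then $(1-t)\nu+t\sum_{n\ge1}2^{-n}\nu_n$ dominates a multiple of each $\nu_n$. By Lemma 2.1(iii), both of its indices equal $p^*$.

(ii) We may assume that $\alpha_\nu<1$. For $\alpha_\nu<\alpha<1$ and $p>p_\nu$, Theorem 3.1 gives $M_\beta<\infty$, where $\beta$ is given by (2). Hence $\beta\ge p^*$, that is, $1-\alpha\le p(1/p^*-1)$. Now let $\alpha\searrow\alpha_\nu$ and $p\searrow p_\nu$.

(iii) If $p=0$, we take $\nu=\nu_0$ and use (ii). Otherwise, $a:=1-p(1/p^*-1)$ satisfies $p\le a<1$. Let $a_n\in(a,1)$ decrease to $a$. The number $\beta_n$ that (2) associates with $p$ and $a_n$ exceeds $p^*$, so that $M_{\beta_n}<\infty$. After rescaling $k$, Proposition 6.2 provides finite measures $\nu_n$, equivalent to $\nu_0$, with $p_{\nu_n}\le p$ and $\alpha_{\nu_n}\le a_n$.

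Let $q_n\in(p,1)$ decrease to $p$. Multiplying $\nu_n$ by a small constant, we may assume that $\nu_n(X)\le2^{-n}$ and $F_{q_n}(\nu_n)\le2^{-n}$. For $q\in(p,1)$, all $F_q(\nu_n)$ are then finite, and they are at most $2^{-n}$ once $q_n\le q$. By (A1) and Lemma 2.1(iii), the normalization $\nu$ of $\sum_n\nu_n$ therefore satisfies $p_\nu\le p$ and $\alpha_\nu\le a$. Since $p^*<1$, part (ii) forces equality in both inequalities. □

*Proof of Corollary 4.2* Otherwise, there is a $q>p_\nu$ with $1/q>\gamma+1/p^*$, that is,

$$
q(1+\gamma)<1-q(1/p^*-1)\le1-p_\nu(1/p^*-1).
$$

Since $\mu_i=O(i^{-1/q})$, the series $\sum_i\mu_i^\alpha\|e_i\|^2_{L_\infty(\nu)}$ converges for $\alpha>q(1+\gamma)$. Hence $\alpha_\nu\le q(1+\gamma)$, which contradicts (3). □

The next lemma raises the embedding index of a discrete measure without changing its eigenvalue index.

**Lemma 6.3** *In the situation of Theorem* 4.3, *let $\nu^0\in\mathcal M$ and $\alpha_{\nu^0}<a\le1$. Then there is a $\nu\in\mathcal M$ with $p_\nu=p_{\nu^0}$ and $\alpha_\nu=a$.*

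*Proof* The finite measures equivalent to $\nu_0$ are the sums $\sum_iw'_i\delta_{x_i}$ with positive summable weights. We write

$$
N_\lambda(\nu):=\lambda^a\log(e/\lambda)\,\sup_i\tau_\lambda(\nu,x_i),\qquad0<\lambda\le1 .
$$

For such a measure $\nu$, the definition of $G_\alpha$ has two consequences. If $N_\lambda(\nu)$ is bounded as $\lambda\to0$, then $\alpha_\nu\le a$. If $\alpha_\nu<a$, then $N_\lambda(\nu)\to0$, because $G_\alpha(\nu,x)\ge c_\alpha\alpha^{-1}\lambda^\alpha\tau_\lambda(\nu,x)$.

We construct measures $\nu^0\ge\nu^1\ge\cdots$, each of which dominates a multiple of $\nu^0$ and hence has the same indices. Let $\varepsilon_0:=1$ and $n_0:=0$. If $p_{\nu^0}>0$, we also fix numbers $q_m\in(0,p_{\nu^0})$ that increase to $p_{\nu^0}$.

Given $\nu^{m-1}$, we choose $\varepsilon_m\in(0,\varepsilon_{m-1}/2]$ with $N_\lambda(\nu^{m-1})\le1$ for all $\lambda\le\varepsilon_m$. Next, we write $\nu^{m-1}=\eta_m+\zeta_m$, where $\eta_m$ consists of the first $n_m$ summands. Here, $n_m>n_{m-1}$ is so large that $\|C_{\zeta_m}\|\le\varepsilon_m$ and, if $p_{\nu^0}>0$, that $F_{q_m}(\eta_m)\ge m$. The latter is possible by (A4). Consider

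$$
Q(t):=\sup_{\lambda\le\varepsilon_m}N_\lambda(\eta_m+t\zeta_m),\qquad0<t\le1 .
$$

We have $Q(1)\le1$ and $Q(t)\le Q(s)\le(t/s)Q(t)$ for $s\le t$. Hence $Q$ is finite and continuous. The operator $C_{\eta_m}$ has finite rank, while the $\Phi(x_i)$ span an infinite-dimensional space. Thus, some $\Phi(x_i)$ has a nonzero component in $\ker C_{\eta_m}$, and so $\tau_\lambda(\eta_m,x_i)\ge b/\lambda$ for some $b>0$ and all $\lambda$. For fixed $\lambda$, we further have $\tau_\lambda(\eta_m+t\zeta_m,x_i)\to\tau_\lambda(\eta_m,x_i)$ as $t\to0$. It follows that $Q(t)\to\infty$ as $t\to0$. We choose $t_m$ with $Q(t_m)=1$ and put $\nu^m:=\eta_m+t_m\zeta_m$.

Each weight is changed only finitely often. Therefore, $\nu:=\lim_m\nu^m$ is equivalent to $\nu_0$ and satisfies $\eta_m\le\nu\le\nu^m$ for all $m$. By (13), this gives $p_\nu=p_{\nu^0}$. It also gives $\sup_{\lambda\le\varepsilon_m}N_\lambda(\nu)\ge1$ for all $m$, and hence $\alpha_\nu\ge a$. Finally, for $m\ge1$ and $\varepsilon_{m+1}\le\lambda\le\varepsilon_m$, we have

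$$
C_{\nu^m}+\lambda=C_{\eta_{m+1}}+C_{\zeta_{m+1}}+\lambda\le2(C_\nu+\lambda).
$$

Thus, $N_\lambda(\nu)\le2N_\lambda(\nu^m)\le2$, which shows $\alpha_\nu\le a$. It remains to normalize $\nu$. □

*Proof of Theorem 4.3* By Theorem 4.1, all pairs lie in $\Delta(p^*)$. By Lemma 6.3, it suffices to realize the edge from $(0,1)$ to $(p^*,p^*)$ if $p^*>0$, and the point $(0,0)$ if $p^*=0$. We may replace $\nu_0$ by $\sum_i2^{-i}\delta_{x_i}$, whose eigenvalue index is zero by (A1). For $p^*<1$, the assertion then follows from Theorem 4.1.

Now let $p^*=1$. Then $\alpha_\nu=1$ for all $\nu\in\mathcal M$, and Theorem 4.1 provides a $\nu_*\in\mathcal M$ with $p_{\nu_*}=1$. It remains to realize a given eigenvalue index $p\in(0,1)$. Let $q_n\in(0,p)$ increase to $p$. By (A4), $F_p$ is unbounded on the finite partial sums of $\nu_*$. For each $n$, we can thus find such a partial sum $\sigma_n$ and an arbitrarily small $t_n\in(0,2^{-n}]$ with $F_p(t_n\sigma_n)=2^{-n}$. If $t_n$ is small enough, then

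$$
F_{q_n}(t_n\sigma_n)\ge(\kappa t_n)^{q_n-p}\,2^{-n}\ge n .
$$

By (A1) and (13), the measure $\nu_0+\sum_nt_n\sigma_n$ has eigenvalue index $p$. □

*Proof of Corollary 4.5* The map $\Phi$ is continuous, so $H$ is separable and consists of continuous functions. Let $\nu$ be a strictly positive probability measure. Then $H\to L_2(\nu)$ is injective. By Fatou's lemma, $G_\beta(\nu,\cdot)$ is lower semicontinuous, and hence it is bounded by $E_\beta(\nu)$ on all of $X$. Theorem 3.1 and (1) now give $F_\beta(\rho)\le E_\beta(\nu)$ for every Borel probability measure $\rho$. Taking the infimum over the class of $\nu_0$ and using Theorem 3.2, we obtain the formula for $M_\beta$. Since the numbers $M_\beta$ determine $p^*$, the latter does not depend on $\nu_0$.

By Theorem 4.1, all pairs therefore lie in $\Delta(p^*)$. Theorem 4.3, applied to a dense sequence $(x_i)$, shows that they fill this set. □

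### 6.4 Proofs Related to Small Sets and Gaussian Processes

*Proof of Theorem 5.1* Let $t:=F_\beta(\nu)/(\beta\varepsilon)$. We define $A_0:=X$,

$$
A_{n+1}:=\{x\in A_n:G_\beta(\nu_{A_n},x)\le t\},
$$

and $A:=\bigcap_nA_n$. Applying (4) to $\nu_{A_n}$ and $\nu_{A_{n+1}}$ and integrating as in Lemma 2.1(ii), we obtain

$$
F_\beta(\nu_{A_n})-F_\beta(\nu_{A_{n+1}})\ge\beta\int_{A_n\setminus A_{n+1}}G_\beta(\nu_{A_n},\cdot)\,d\nu\ge\beta t\,\nu(A_n\setminus A_{n+1}).
$$

Summation gives $\nu(X\setminus A)\le\varepsilon$. Moreover, $C_{\nu_{A_n}}$ decreases to $C_{\nu_A}$ in norm, so that $\tau_\lambda(\nu_{A_n},x)$ increases to $\tau_\lambda(\nu_A,x)$. By monotone convergence, $G_\beta(\nu_A,x)\le t$ for all $x\in A$.

To see that the factor is optimal, let $\nu$ be the Lebesgue measure on $[0,1]$ and $\varepsilon<s<1$. We put

$$
h(x):=(x/s)^{1/\beta},\qquad\varphi:=\sqrt{h'}\,\mathbf 1_{[0,s]},\qquad k(x,y):=\varphi(x)\varphi(y).
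$$

Then $F_\beta(\nu)=1$. If $\nu(X\setminus A)\le\varepsilon$, then $A\cap[0,s]$ has positive measure, and we denote its essential supremum by $z$. The only nonzero eigenvalue for $\nu_A$ is $\mu=\int_A\varphi^2\,d\nu\le h(z)$. Since $h'$ is increasing and continuous, we find

$$
E_\beta(\nu_A)=\mu^{\beta-1}h'(z)\ge h(z)^{\beta-1}h'(z)=\frac1{\beta s}.
$$

Now let $s\searrow\varepsilon$. □

*Proof of Corollary 5.2* Let $H_1$ be as in the statement, and let $\bar H$ be the closure of $H$ in $H_1$. This space is separable and consists of continuous functions. Every ONB $(g_i)$ of it satisfies $\sum_ig_i^2(x)\le k_1(x,x)$. For a Borel probability measure $\rho$, the map $\bar H\to L_2(\rho)$ thus has squared Hilbert–Schmidt norm at most $\sup_xk_1(x,x)$. Since $1/(2\beta)=1/2+1/q$, (A2) gives the inequality "$\ge$".

Conversely, let $M_\beta<\infty$, and let $\nu$ be a strictly positive probability measure with $E_\beta(\nu)<\infty$. As in the proof of Corollary 4.5, we have $\sum_i\mu_i^\beta e_i^2\le E_\beta(\nu)$ everywhere. By [16, Theorem 3.1 and Proposition 4.2], $(\sqrt{\mu_i}e_i)$ is an ONB of $H$, and $(\mu_i^{\beta/2}e_i)$ is an ONB of the RKHS $H_\nu^\beta$. The inclusion therefore has the singular values $\mu_i^{(1-\beta)/2}$, and

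$$
\|\mathrm{id}:H\to H^\beta_\nu\|_q^2=F_\beta(\nu)^{1/\beta-1}\le M_\beta^{1/\beta-1}.
$$

By Theorem 3.2, we can make $E_\beta(\nu)$ arbitrarily close to $M_\beta$. □

## Appendix: Auxiliary Results

For Schatten classes and Fredholm determinants, we refer to [6]. We use the following facts.

**(A1)** For $0<q\le1$, the map $T\mapsto\operatorname{tr}T^q\in[0,\infty]$ is monotone, concave, and subadditive on the positive compact operators of a Hilbert space. For the subadditivity, see [11].

**(A2)** If $r,s,q\in(0,\infty)$ satisfy $1/r=1/s+1/q$, then $\|VU\|_r\le\|V\|_s\|U\|_q$ for compact operators between Hilbert spaces. This is a consequence of Horn's inequality, see [6, Chap. II], and Hölder's inequality.

**(A3)** (Ekeland [4]) Let $F$ be a bounded continuous function on a nonempty complete metric space $(\mathcal P,d)$, and let $\varepsilon>0$. Then there is a $\nu\in\mathcal P$ with $F(\nu')\le F(\nu)+\varepsilon d(\nu,\nu')$ for all $\nu'\in\mathcal P$.

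**(A4)** If positive compact operators $T_n$ increase to $T$ in norm, then their ordered eigenvalues increase to those of $T$, and hence $\operatorname{tr}T_n^q\nearrow\operatorname{tr}T^q$. In particular, (A1) extends to norm convergent series and countable convex combinations.

## References

1. Bitzer, M., Steinwart, I.: Spectral representations of interpolation spaces of reproducing kernel Hilbert spaces. arXiv:2508.16492 (2025)
2. Camilleri, R., Katz-Samuels, J., Jamieson, K.: High-dimensional experimental design and kernel bandits. In: Proceedings of the 38th International Conference on Machine Learning (2021)
3. Dunagan, J., Vempala, S.: Optimal outlier removal in high-dimensional spaces. J. Comput. Syst. Sci. **68**, 335–373 (2004)
4. Ekeland, I.: On the variational principle. J. Math. Anal. Appl. **47**, 324–353 (1974)
5. Fischer, S., Steinwart, I.: Sobolev norm learning rates for regularized least-squares algorithms. J. Mach. Learn. Res. **21**(205), 1–38 (2020)
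6. Gohberg, I.C., Krein, M.G.: Introduction to the Theory of Linear Nonselfadjoint Operators. Am. Math. Soc., Providence (1969)
7. Janz, D., Akhavan, A., Tsybakov, A.B.: Maximum effective dimension and information gain. arXiv:2608.24450 (2026)
8. Kiefer, J.: General equivalence theory for optimum designs (approximate theory). Ann. Stat. **2**, 849–879 (1974)
9. Kiefer, J., Wolfowitz, J.: The equivalence of two extremum problems. Can. J. Math. **12**, 363–366 (1960)
10. Lukić, M.N., Beder, J.H.: Stochastic processes with sample paths in reproducing kernel Hilbert spaces. Trans. Am. Math. Soc. **353**, 3945–3969 (2001)
11. McCarthy, C.A.: $c_p$. Isr. J. Math. **5**, 249–271 (1967)
12. Neumayer, S., Ullrich, T.: A sharp bound for sampling widths in the uniform norm: kernel $D$-optimal designs and oversampling. arXiv:2609.15556 (2026)
13. Pukelsheim, F.: Optimal Design of Experiments. Wiley, New York (1993)
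14. Srinivas, N., Krause, A., Kakade, S.M., Seeger, M.: Gaussian process optimization in the bandit setting: no regret and experimental design. In: Proceedings of the 27th International Conference on Machine Learning (2010)
15. Steinwart, I.: When does a Gaussian process have its paths in a reproducing kernel Hilbert space? arXiv:2407.11898 (2024)
16. Steinwart, I., Scovel, C.: Mercer's theorem on general domains: on the interaction between measures, kernels, and RKHSs. Constr. Approx. **35**, 363–417 (2012)
17. Takhanov, R.: On the intrinsic dimensions of data in kernel learning. arXiv:2601.16139 (2026)
18. Zhang, H., Li, Y., Lin, Q.: On the optimality of misspecified spectral algorithms. J. Mach. Learn. Res. **25** (2024). arXiv:2303.14942
19. Zhou, D.-X.: The covering number in learning theory. J. Complex. **18**, 739–767 (2002)
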